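# PILOT REVISITED: A TWO-CASE PROOF OF $\mathcal O(1/K)$ CONVERGENCE FOR POLICY EVALUATION WITH NONLINEAR FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating a policy with a nonlinear value model leads to a finite-sum nonconvex-strongly-concave minimax problem. Liu et al. (2024) proved that their variance-reduced primal-dual method, PILOT, approaches stationarity for this problem at rate $\mathcal O(1/K)$ with constant step-sizes. We give a short, self-contained proof of their theorem by comparing two numbers: the total size of the primal directions and the total error. If the first is at least twice the second, primal descent alone proves the theorem. Otherwise, expanding one square bounds the error. This argument has three advantages: i) it needs no Lyapunov function, dual contraction lemma or Young's inequality; ii) it covers all the original step-sizes and lowers the constant on the initial dual error from 16 to 4; iii) a few more lines give a guarantee for the adaptive-batch method PILOT$^+$.

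## 1 INTRODUCTION

Many reinforcement learning algorithms alternate between estimating the value of a policy and improving it. The first task is called policy evaluation (PE). When the value model is smooth and nonlinear, a standard objective for PE is the mean-squared projected Bellman error (MSPBE) of Maei et al. (2009). On a fixed data set, minimizing it is a finite-sum nonconvex-strongly-concave (NCX-SCV) minimax problem (Wai et al., 2019).

The PILOT method of Liu et al. (2024) solves this problem by simultaneous descent and ascent with a recursive gradient estimator. Their main theorem bounds both the primal gradient and the distance from the dual iterate to its best response. The difficulty is a circular dependence. Primal steps move the best response, both kinds of step create sampling error, and the resulting errors perturb later steps. The original proof handles this through seven lemmas and a weighted sum of recursions, in nearly fifty numbered displays. Related analyses use a Lyapunov function, an unrolled contraction or a small-gain theorem (Table 1). This raises the following question:

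*Can the full guarantee for PILOT be proved without solving a coupled system of primal and dual estimates?*

We show that it can. Our results are as follows.

- We prove Theorem 1 of Liu et al. (2024) for the same algorithm, assumptions and metric. Two elementary facts, both proved here, are followed by one case distinction. The first case needs neither a dual estimate nor a variance estimate. In the second, the primal variable drops out of both.
- The six original step-size restrictions are replaced by two that they imply, and the bound has a smaller constant.
- The same two cases give a guarantee for PILOT$^+$ with batch parameters that do not depend on the number of iterations.

**Table 1:** How related analyses handle the coupling between the two variables.

| Analysis | Algorithm | Dual quantity | Treatment of the coupling |
|---|---|---|---|
| Lin et al. (2020) | Descent-ascent | Distance | Unrolled contraction |
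| Chen et al. (2022) | SPIDER-GDA | Function gap | Weighted Lyapunov function |
| Olshevsky & Gharesifard (2022) | Actor-critic | Distance | Nonlinear small-gain theorem |
| Liu et al. (2024) | PILOT | Distance | Contraction lemmas, weighted recursions |
| **This paper** | PILOT | Distance | One comparison of two numbers |

## 2 RELATED WORK

**1) Analyses of NCX-SCV Minimax Methods:** Lin et al. (2020) derive a perturbed contraction for the dual distance and insert it into a primal descent inequality. Qiu et al. (2020) and Liu et al. (2024) combine such inequalities with chosen weights. For deterministic line-search methods, Ma et al. (2026) use a merit function built from the squared dual gradient, assuming three derivatives.

Apart from the original theorem, the closest result is that of Chen et al. (2022), whose SPIDER-GDA is essentially the same iteration as PILOT. Following Yang et al. (2020), they place the dual function gap in a Lyapunov function; Li & Huang (2026) do likewise for adaptive step-sizes. Chen et al. need only a Polyak–Łojasiewicz condition. With a larger dual step, they also obtain a complexity proportional to $\kappa^2$ rather than $\kappa^3$, where $\kappa$ is the condition number. We do not improve that complexity. Their argument, however, does not directly give the bound studied here. In the notation of Section 4, the gap has weight of order $\kappa^2\beta/\alpha$ and can initially equal $L_fC_2/2$. The resulting coefficient of $C_2$ is too large by a factor of order $\kappa$.

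**2) Origins of the Tools Used Here:** Both supporting lemmas are known. Lemma 1 is a quantitative form of the theorem of Danskin (1966); compare Lin et al. (2020, Lemma 4.3). Lemma 2 is the variance bound for the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018; Wang et al., 2019).

Working with errors accumulated over a whole run is the small-gain viewpoint, which Olshevsky & Gharesifard (2022) and Chen & Zhao (2022) apply to actor-critic methods. Splitting into cases according to whether the accumulated error dominates the accumulated gradient appears in analyses of adaptive methods, notably STORM+ (Levy et al., 2021). Our contribution is the choice of what to compare. We merge dual lag and sampling error into one number and compare it with the primal directions *actually used*. This choice separates the primal and dual arguments.

## 3 PRELIMINARIES AND PROBLEM STATEMENT

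**1) Policy Evaluation as a Minimax Problem:** Suppose a policy has produced transitions $(s_i,r_i,s_{i+1})$, $i=1,\dots,M$. For a value model $V_\theta$ and a discount factor $\gamma$, set

$$\mathcal L_i(\theta,\omega)=\big(r_i+\gamma V_\theta(s_{i+1})-V_\theta(s_i)\big)\langle\omega,\nabla_\theta V_\theta(s_i)\rangle-\tfrac12\langle\omega,\nabla_\theta V_\theta(s_i)\rangle^2 .$$

Minimizing the empirical MSPBE is the problem

$$\min_{\theta\in\mathbb R^d}J(\theta),\qquad J(\theta):=\max_{\omega\in\mathbb R^d}\mathcal L(\theta,\omega),\qquad \mathcal L:=\frac1M\sum_{i=1}^M\mathcal L_i .$$

We write $\omega^*(\theta)$ for the inner maximizer. The results below hold for any functions $\mathcal L_i$ that satisfy the stated assumptions.

**2) Sample Complexity:** We measure cost by the number of evaluations of a component gradient $\nabla\mathcal L_i$.

## 4 THE PILOT METHOD AND ITS CONVERGENCE

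**1) Algorithm Description:** Write $z_k=(\theta_k,\omega_k)$ for the iterate and $G_k=(u_k,v_k)$ for the estimate of $\nabla\mathcal L(z_k)$, split into its primal and dual blocks.

> **Algorithm 1** PILOT (Liu et al., 2024).
>
> **Input:** $z_0$, step-sizes $\alpha,\beta>0$, period $q$, batch size $|\mathcal N|$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $q$ divides $k$, set $G_k=\nabla\mathcal L(z_k)$.
> 2. Otherwise, draw a fresh batch $\mathcal N$ of independent uniform indices and set
> $$G_k=G_{k-1}+\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\big(\nabla\mathcal L_i(z_k)-\nabla\mathcal L_i(z_{k-1})\big).$$
> 3. Set $\theta_{k+1}=\theta_k-\beta u_k$ and $\omega_{k+1}=\omega_k+\alpha v_k$.
>
> **Output:** one of $z_1,\dots,z_K$, chosen uniformly at random.

**2) Assumptions:** We use the three assumptions of the original theorem.

**Assumption 1** (Strong Concavity). For every $\theta$, the function $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave, where $\mu>0$.

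**Assumption 2** (Smoothness). Each $\mathcal L_i$ is differentiable, and for all arguments
$$\|\nabla\mathcal L_i(\theta,\omega)-\nabla\mathcal L_i(\theta',\omega')\|\le L_f\big(\|\theta-\theta'\|+\|\omega-\omega'\|\big).$$

**Assumption 3** (Lower Bound). $J^*:=\inf_\theta J(\theta)>-\infty$.

The first two assumptions imply $\kappa:=L_f/\mu\ge1$.

**3) Convergence Performance:** The metric of Liu et al. (2024) and the two initial errors are

$$\mathfrak M^{(k)}=\|\nabla J(\theta_k)\|^2+2\|\omega_k-\omega^*(\theta_k)\|^2,$$

$$C_1=\mathbb E J(\theta_0)-J^*,\qquad C_2=\mathbb E\|\omega_0-\omega^*(\theta_0)\|^2 .$$

**Theorem 1.** *Let Assumptions 1–3 hold. Run PILOT with $q\le|\mathcal N|$ and*

$$\alpha\le\frac1{16\kappa L_f},\qquad \beta\le\frac{\alpha}{16\kappa^2}.\tag{1}$$

*Then, for every $K\ge1$,*

$$\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla J(\theta_k)\|^2+2L_f^2\|\omega_k-\omega^*(\theta_k)\|^2\Big]\le\frac{4L_f^2}{\alpha\mu}C_2+\frac2\beta C_1 .\tag{2}$$

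*In particular,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[\mathfrak M^{(k)}]\le\frac1{K\min\{1,L_f^2\}}\left[\frac{4L_f^2}{\alpha\mu}C_2+\frac2\beta C_1\right].$$

**Corollary 1.** *Take $q=|\mathcal N|=\lceil\sqrt M\rceil$ and equality in (1). Then $\mathcal O(\sqrt M\kappa^3\epsilon^{-1}+M)$ samples suffice for the output to have expected metric at most $\epsilon$. The implied constant depends only on $L_f$, $C_1$ and $C_2$.*

**Remark 1.** Theorem 1 contains the original theorem. That result takes $q=|\mathcal N|=\lceil\sqrt M\rceil$ and has 16 in place of 4. Two of its six step-size restrictions are

$$\alpha\le\frac{2\mu}{34L_f^2+2\mu^2}<\frac1{17\kappa L_f},\qquad \beta\le\frac{\mu^2\alpha}{8\sqrt{34}L_f^2}=\frac{\alpha}{8\sqrt{34}\,\kappa^2},$$

and these already imply (1).

**Remark 2.** The complete proof is in Appendices A and B. Let $U$ measure the primal directions over the whole run, and let $R$ measure dual lag plus sampling error. Primal descent bounds the left side of (2) by

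$$\frac{2C_1}{\beta}+3R^2-\frac34U^2 .$$

*a) Large Primal Motion:* If $U\ge2R$, the last term cancels the error and the proof is over.

*b) Small Primal Motion:* If $U<2R$, the motion of both variables is bounded in terms of $R$. Sampling noise, drift of the best response and discretization then each contribute at most $R^2/8$ to the dual estimate. What remains is one inequality in the single unknown $R^2$.

## 5 EXTENSION TO THE ADAPTIVE-BATCH METHOD (PILOT$^+$)

**1) Algorithm Description:** PILOT$^+$ changes only Step 1. When $q$ divides $k$, it averages $\nabla\mathcal L_i(z_k)$ over

$$|\mathcal N_s|=\min\big\{\lceil c_\gamma\sigma^2/\Gamma_k\rceil,\ \lceil c_\epsilon\sigma^2/\epsilon\rceil,\ M\big\},\qquad \Gamma_k=\frac1q\sum_{j=k-q}^{k-1}\|u_j\|^2,$$

independent uniform indices. We set $\Gamma_0=0$ and omit the first entry whenever $\Gamma_k=0$. If $|\mathcal N_s|=M$, the exact gradient is used, as in the original analysis. The constant $\sigma>0$ comes from one further assumption.

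**Assumption 4** (Bounded Variance). For a uniform index $i$ and every $z$, both $\nabla_\theta\mathcal L_i(z)$ and $\nabla_\omega\mathcal L_i(z)$ have variance at most $\sigma^2$.

**2) Convergence Performance:** The same case distinction gives the following bound.

**Theorem 2.** *Let Assumptions 1–4 hold. Run PILOT$^+$ with $q\le|\mathcal N|$, step-sizes satisfying (1), $c_\gamma\ge288\kappa^2$ and $c_\epsilon\ge2400\kappa^2$. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[\mathfrak M^{(k)}]\le\frac1{K\min\{1,L_f^2\}}\left[\frac{K\epsilon}2+\frac{12L_f^2}{\alpha\mu}C_2+\frac2\beta C_1\right].$$

**Remark 3.** This is a variant of the second theorem of Liu et al. (2024), which requires $c_\gamma\ge288\kappa^2+8$ and $c_\gamma,c_\epsilon>4K+68K/(\beta\mu^2)$. Our conditions do not involve $K$. They follow from theirs when $K\ge600\kappa^2$, but need not do so for shorter runs.

## 6 CONCLUSION

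We proved the $\mathcal O(1/K)$ guarantee for PILOT by comparing its total primal motion with its total error. The proof uses two telescoping sums and the standard variance bound, and it gives a smaller constant under weaker step-size conditions. The gradient estimator enters only in the last step, which is why the argument also applies to adaptive batches.

# Supplementary Material

## A SUPPORTING LEMMAS

We may take $z_0$ to be deterministic, since the bounds are affine in $C_1,C_2$ and can be averaged over $z_0$. A run then has finitely many outcomes, so every expectation is finite. Define

$$g_k=\nabla J(\theta_k),\qquad \delta_k=\omega_k-\omega^*(\theta_k),\qquad e_k=G_k-\nabla\mathcal L(z_k),\qquad \ell_k=\alpha\|v_k\|+\kappa\beta\|u_k\| .$$

For a random sequence $x=(x_k)$, put

$$\|x\|_K=\Big(\sum_{k=0}^{K-1}\mathbb E\|x_k\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. Finally, strong concavity and $\nabla_\omega\mathcal L(\theta,\omega^*(\theta))=0$ give

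$$\langle\nabla_\omega\mathcal L(\theta,\omega),\,\omega-\omega^*(\theta)\rangle\le-\mu\|\omega-\omega^*(\theta)\|^2 .\tag{3}$$

**Lemma 1.** *Under Assumptions 1–2, the map $\omega^*$ is $\kappa$-Lipschitz, $J$ is differentiable, $\nabla\mathcal L(\theta,\omega^*(\theta))=(\nabla J(\theta),0)$, and*

$$J(\theta+h)\le J(\theta)+\langle\nabla J(\theta),h\rangle+2\kappa L_f\|h\|^2 .$$

*Proof.* Let $w=\omega^*(\theta)$ and $w'=\omega^*(\theta+h)$. Since $\nabla_\omega\mathcal L(\theta+h,w')=0$, we have $\|\nabla_\omega\mathcal L(\theta,w')\|\le L_f\|h\|$. Thus (3) gives $\|w'-w\|\le\kappa\|h\|$. By the definition of $J$,

$$\mathcal L(\theta+h,w)-\mathcal L(\theta,w)\le J(\theta+h)-J(\theta)\le\mathcal L(\theta+h,w')-\mathcal L(\theta,w').$$

By the mean value theorem and Assumption 2, both outer expressions are within $L_f(1+\kappa)\|h\|^2\le2\kappa L_f\|h\|^2$ of $\langle\nabla_\theta\mathcal L(\theta,w),h\rangle$. This proves the remaining claims. □

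**Lemma 2.** *Let Assumptions 1–2 hold, let $q\le|\mathcal N|$, and put $\tau(k)=q\lfloor k/q\rfloor$. Both algorithms satisfy*

$$\|e\|_K^2\le L_f^2\|\ell\|_K^2+\sum_{k=0}^{K-1}\mathbb E\|e_{\tau(k)}\|^2 .$$

*For PILOT the last sum is zero, so $\|e\|_K\le L_f\|\ell\|_K$.*

*Proof.* Suppose $q$ does not divide $k$, and condition on all earlier batches. Then $e_k-e_{k-1}$ is the average of $|\mathcal N|$ independent centered copies of $\nabla\mathcal L_i(z_k)-\nabla\mathcal L_i(z_{k-1})$. Before centering, this vector has norm at most $L_f\ell_{k-1}$. Hence

$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\frac{L_f^2}{|\mathcal N|}\,\mathbb E\,\ell_{k-1}^2 .$$

Iterate back to $\tau(k)$ and sum over $k<K$. Each $\mathbb E\,\ell_j^2$ occurs fewer than $q\le|\mathcal N|$ times. □

## B PROOF OF THEOREM 1

*Proof.* Define the deterministic numbers

$$U=\|u\|_K,\qquad D=L_f\|\delta\|_K,\qquad E=\|e\|_K,\qquad R=D+E .$$

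The left side of (2) is $\|g\|_K^2+2D^2$. Since $\nabla\mathcal L(\theta_k,\omega^*(\theta_k))=(g_k,0)$, Assumption 2 gives $\|(u_k-g_k,\,v_k)\|\le L_f\|\delta_k\|+\|e_k\|$. Therefore

$$\|u-g\|_K\le R,\qquad \|v\|_K\le R .\tag{4}$$

Apply Lemma 1 with $h=-\beta u_k$. As $4\kappa L_f\beta\le\frac14$ by (1),

$$\frac2\beta\big(J(\theta_{k+1})-J(\theta_k)\big)\le-2\langle g_k,u_k\rangle+\tfrac14\|u_k\|^2=\|u_k-g_k\|^2-\|g_k\|^2-\tfrac34\|u_k\|^2 .$$

Take expectations, sum over $k<K$, and use $J\ge J^*$, (4) and $D\le R$. This yields

$$\|g\|_K^2+2D^2\le\frac{2C_1}\beta+3R^2-\frac34U^2 .\tag{5}$$

**Case 1: $U\ge2R$.** The right side of (5) is at most $2C_1/\beta$, which proves (2).

**Case 2: $U<2R$.** By (4) and (1),

$$\|\ell\|_K\le\alpha R+\kappa\beta U\le2\alpha R .\tag{6}$$

The increment $\delta_{k+1}-\delta_k$ equals $\alpha v_k$ minus the displacement $\omega^*(\theta_{k+1})-\omega^*(\theta_k)$, whose norm is at most $\kappa\beta\|u_k\|$ by Lemma 1. Also, (3) gives $\langle\delta_k,v_k\rangle\le-\mu\|\delta_k\|^2+\|\delta_k\|\|e_k\|$. Expanding the square,

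$$\|\delta_{k+1}\|^2\le\|\delta_k\|^2-2\alpha\mu\|\delta_k\|^2+2\|\delta_k\|\big(\alpha\|e_k\|+\kappa\beta\|u_k\|\big)+\ell_k^2 .$$

Take expectations, sum over $k<K$, and multiply by $L_f^2/(2\alpha\mu)$. Cauchy–Schwarz gives the first line below. The second uses $D\le R$, $U<2R$, (6) and (1):

$$\begin{aligned}
D^2&\le\frac{L_f^2C_2}{2\alpha\mu}+\kappa ED+\frac{\kappa^2\beta}{\alpha}UD+\frac{\kappa L_f}{2\alpha}\|\ell\|_K^2\\
&\le\frac{L_f^2C_2}{2\alpha\mu}+\kappa ER+\frac{R^2}8+\frac{R^2}8 .
\end{aligned}\tag{7}$$

By Lemma 2 and (6), $\kappa E\le2\kappa L_f\alpha R\le R/8$. In particular $D=R-E\ge\frac78R$, so (7) gives

$$\Big(\frac{49}{64}-\frac38\Big)R^2\le\frac{L_f^2C_2}{2\alpha\mu},\qquad\text{hence}\qquad 3R^2\le\frac{96}{25}\cdot\frac{L_f^2C_2}{\alpha\mu}\le\frac{4L_f^2C_2}{\alpha\mu}.$$

Substituting this into (5) proves (2). □

*Proof of Corollary 1.* With equality in (1), the right side of (2) is $B=64\kappa^2L_f^2C_2+512\kappa^3L_fC_1$. Applying (2) with $K+1$ in place of $K$ bounds the expected metric of the output by $B/(K\min\{1,L_f^2\})$. Thus $K=\mathcal O(1+\kappa^3/\epsilon)$ iterations suffice. They use at most $\lceil K/q\rceil M+2K|\mathcal N|=\mathcal O(M+K\sqrt M)$ samples. □

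## C PROOF OF THEOREM 2

*Proof.* The derivations of (4)–(7) did not use the form of the estimator, so they apply to PILOT$^+$. By (5), we are done if $U\ge2R$ or $3R^2\le K\epsilon/2$. Assume therefore that $U<2R$ and $K\epsilon<6R^2$.

When $q$ divides $k$, condition on the earlier batches. Either $e_k=0$, or Assumption 4 bounds its conditional second moment by

$$\frac{2\sigma^2}{|\mathcal N_s|}\le\frac{2\Gamma_k}{c_\gamma}+\frac{2\epsilon}{c_\epsilon}.$$

Each such index occurs at most $q$ times in the last sum of Lemma 2, and the windows defining the $\Gamma_k$ are disjoint. That sum is therefore at most $2U^2/c_\gamma+2K\epsilon/c_\epsilon$. Together with (6), this gives

$$\kappa^2E^2\le\Big(\frac1{64}+\frac1{36}+\frac1{200}\Big)R^2\le\Big(\frac29R\Big)^2 .$$

Hence $D\ge\frac79R$. Since $\frac{49}{81}-\frac29-\frac14=\frac{43}{324}>\frac18$, inequality (7) yields $3R^2\le12L_f^2C_2/(\alpha\mu)$. Substitute this into (5) and divide by $K\min\{1,L_f^2\}$. □
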